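\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{A Complete Class Theorem, up to Logarithms, for Monotone Tests
of Conditional Moment Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test of moment inequalities is monotone if raising an observed moment
never makes rejection less likely. Supremum, integral and likelihood ratio
tests with known variances and least favorable critical values have this
property. I show that each monotone test is matched, up to logarithmic
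factors and at all alternatives at once, by a maximum of averages with
nonnegative weights. If the monotone test detects a moment function
$f=f_+-f_-$ in Gaussian noise, the maximum test detects
$C(\log n)^2(2f_+-f_-)$. The result holds in finite samples for a fixed
number of inequalities and a known, well-conditioned covariance matrix.
The design and the moment function are unrestricted, and the maximum test
keeps its size and power guarantees under dependent sub-Gaussian noise.
It follows that, in any norm and over any Lipschitz or total variation
ball, monotone testing is as hard as estimation up to a factor
$C(\log n)^2$. At least one of the two logarithms is necessary. The loss
becomes polynomial if monotonicity is dropped, or if the violation $f_+$
is not enlarged relative to the slack $f_-$.
\end{abstract}

\noindent Keywords: Conditional Moment Inequalities, Complete Class,
Choice of Test Statistic.

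\section{Introduction}

Revealed preference arguments, censored data and bounds on treatment
effects all lead to conditional moment inequalities (CMI) of the form
\begin{equation}\label{eq:cmi}
E[m(X,W,\theta_0)\,|\,X]\le 0\quad a.s.,
\end{equation}
where $m$ is a known $\R^p$-valued function. Given $n$ observations,
condition on $X_1,\dots,X_n$ and stack the vectors $m(X_i,W_i,\theta_0)$
into one vector
\begin{equation}\label{eq:model}
Y=f+\varepsilon\in\R^N,\qquad N=np,
\end{equation}
where $f$ collects the conditional means. The null hypothesis is $f\le0$.
Inequalities, absolute values, and the positive and negative parts $f_+$
and $f_-$ are taken coordinatewise. I call $f_+$ the violation and $f_-$
the slack.

Which statistic should be used to test this hypothesis? One answer is to
average $Y$ with many nonnegative weights and take the largest normalized
average. Chetverikov (2012) does so with positive kernels of many
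bandwidths. Related tests are studied by D\"umbgen and Spokoiny (2001),
Andrews and Shi (2013), Chernozhukov, Lee and Rosen (2013), and Armstrong
and Chan (2016). Another answer is to add up evidence from many places, as
in the Cram\'er--von Mises test of Andrews and Shi (2013) and the $L_r$
tests of Lee, Song and Whang (2013). Chetverikov shows that his test
loses only a factor $(\log n)^{1/2}$ against the one-directional
alternatives that suit these competitors. His optimality theory, however,
covers only H\"older functions that are sufficiently flat at their maxima,
and he traces this restriction to the use of positive kernels.

This leaves a general question. Is there a model in which some other
statistic is more powerful, by a power of $n$, than every test that looks
for one weighted average standing out from the noise? For equalities there
is. A $\chi^2$ test detects every $f$ whose norm is a large multiple of
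$N^{1/4}$, whereas the noise in the maximum of all normalized linear
combinations is of order $N^{1/2}$; see Ingster and Suslina (2003).

I show that for inequalities the answer is essentially no, as long as the
competitor is monotone in $Y$. Fix a known covariance matrix whose
correlation matrix has a bounded condition number, and take any monotone
test. For $\gamma\in(0,1]$, theorem \ref{thm:main} gives one maximum test
with the following property. Whenever the monotone test has nontrivial
power at $f$ under Gaussian noise, the maximum test has high power at
\begin{equation}\label{eq:inflate}
\lambda\{(1+\gamma)f_+-f_-\},\qquad \lambda\asymp(\log N)^2/\gamma .
\end{equation}
No assumption is made on the design, on the smoothness of $f$, or on the
set where the inequalities bind. The maximum test needs no distributional
approximation. Its size and power guarantees hold in finite samples for
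all sub-Gaussian disturbances with the given variance proxy, however
dependent. A variant needs only two moments when observations are
independent.

The theorem has two main consequences, under the same assumptions. The
first concerns inference on $\theta$. In the additive model
$m=\tilde m+\theta$, the maximum test detects parameter values at most
$C(\log N)^2$ times as far from the identified set as those detected by
the monotone test. This holds for every conditional mean function, and it
extends to monotone equivariant confidence bounds. The second consequence
is a lower bound. Over any closed convex symmetric class that is closed
under absolute values, no monotone test can detect violations smaller than
the minimax estimation error by more than a factor $C(\log N)^2$.

The form of (\ref{eq:inflate}) is largely forced. For fixed $\gamma$,
theorem \ref{thm:lower} shows that $\lambda$ must be at least of order
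$(\log N)/\gamma$. It must be a power of $N$ if $\gamma=0$, or if the
competitor may use moment selection, which is not monotone. I have not
closed the gap between $\log N$ and $(\log N)^2$.

The closest comparison of CMI statistics that I know is Armstrong (2018).
He shows that Kolmogorov--Smirnov statistics have better local power than
several Cram\'er--von Mises statistics when the moment functions are
smooth and bind at finitely many points. Armstrong (2014) points out that
such rankings depend on how distance from the null is measured. The
comparison here covers all monotone tests and uses no distance.
Goldenshluger, Juditsky and Nemirovski (2015) prove near optimality of
tests built from linear statistics when the alternative is a union of $M$
convex sets. In the Gaussian case their loss is of order $(\log M)^{1/2}$,
which is a power of $N$ when $M$ is exponentially large. Addario-Berry et
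al.\ (2010) study averaging and maximum tests for particular families of
nonnegative signals, where there is no slack. The complete class theorems
of Birnbaum (1955) and Eaton (1970) give convex acceptance regions for a
simple null hypothesis, but these regions are calibrated to the exact
distribution of the noise. Juditsky and Nemirovski (2002) show that, over
H\"older balls in white noise, testing positivity in $L_r$ is as hard as
estimation up to logarithms. Their bound applies to all tests. Mine applies
to monotone tests, but allows any design, metric and norm.

The proof counts the gradients of the power function. Measuring the
complexity of a function by its set of gradients is an idea from nonlinear
large deviations (Chatterjee and Dembo, 2016; Eldan, 2018), where low
complexity is an assumption. Here a local bound on the complexity follows
from monotonicity alone. The conclusion produces a large convex set from a
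nonconvex one, and so resembles Talagrand's convexity problem, solved by
Hua, Song and Tudose (2026). Their result concerns Minkowski sums and is
not used here.

Section \ref{sec:examples} gives examples. Section \ref{sec:test}
describes the test, and section \ref{sec:main} states the main results.
Section \ref{sec:two} treats heavy tails, and section \ref{sec:concl}
concludes. Proofs are in the Appendix.

\section{Examples}\label{sec:examples}

A test is a measurable map $\phi:\R^N\to[0,1]$ giving the probability of
rejection. It is \emph{monotone} if $y\le y'$ implies
$\phi(y)\le\phi(y')$.

\textbf{Integral Statistics.} Let $\hat f_s$ be kernel or instrument
averages of $Y$ with nonnegative weights, and let $V_s$ be their known
standard deviations. Comparing $\sum_s(\hat f_s/V_s)_+^r$ with a fixed
critical value gives a monotone test. So do the Gaussian likelihood ratio
statistic and the one-sided higher criticism statistic of Donoho and Jin
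(2004). Such tests can detect shifts that are tiny relative to the mean of
the statistic. For example, $\sum_i(Y_i)_+$ has mean of order $N$ and
standard deviation of order $N^{1/2}$ under standard Gaussian noise. For
the same reason, an error of one percent in the variance destroys its size
when $N$ is large.

\textbf{Intersection Bounds.} Suppose that $Y=\mu+\varepsilon$ and that a
parameter is known to be at least $\bar\theta(\mu)=\max_i\mu_i$.
Chernozhukov, Lee and Rosen (2013) bound $\bar\theta(\mu)$ from below by
the maximum of local estimates, each reduced by a precision correction.
One could instead invert an integral test or use a soft maximum. Corollary
\ref{cor:ci} limits what any such bound can gain, at any $\mu$.

\textbf{Treatment Effects.} In a randomized experiment, let $f_i$ be minus
the conditional average treatment effect at $X_i$. The null hypothesis
says that the treatment harms no group, and $N^{-1}\sum_i(f_i)_+$ is the
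welfare lost by treating everyone. Armstrong (2014) uses a problem of this
kind to motivate $L_1$ separation. Corollary \ref{cor:est} shows that, for
Lipschitz effects and monotone tests, detecting such a loss is nearly as
hard as estimating the whole effect function.

\section{The Test}\label{sec:test}

\subsection{The Test Statistic}

A \emph{maximum statistic} is a function
\begin{equation}\label{eq:T}
T(y)=\max_{s\in S}\frac{w_s^Ty}{t_s},
\end{equation}
where $S$ is finite, each $w_s\in\R^N$ has nonnegative entries that sum to
one, and $t_s>0$. The associated test rejects when $T(Y)>1$. That is, it
rejects when some studentized average $w_s^TY/V_s$ exceeds its own
critical value $t_s/V_s$. The weights need not be translates of a single
kernel. Note that $T$ is nondecreasing, subadditive and positively
homogeneous.

\subsection{Critical Values}

I require the $t_s$ to be so large that, with probability at least
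$1-\alpha$,
\begin{equation}\label{eq:event}
T(\varepsilon)\le1\quad\text{and}\quad T(-\varepsilon)\le1
\end{equation}
for every sub-Gaussian distribution of $\varepsilon$. On this event,
\begin{equation}\label{eq:triangle}
T(f)-1\le T(Y)\le T(f)+1 .
\end{equation}
So the test accepts if $f\le0$ and rejects if $T(f)>2$. I credit the test
with detecting $f$ only when $T(f)>2$, that is, when a single
unconditional moment is violated by more than twice its threshold.

These two requirements give the main theorem its content. Any closed convex
monotone acceptance region is an intersection of half-spaces with
nonnegative normals. For a statistic such as $\sum_i(Y_i)_+$, however,
that representation is not valid under sub-Gaussian noise, and $T(f)$ is
close to zero at many alternatives that the test detects.

\subsection{Choosing the Weights}

Let $\beta$ be the Gaussian power function of a monotone test. Near $f$,
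the test behaves like a linear test with the nonnegative weights
$\nabla\beta(f)$. The construction has two steps.

First, there are few such weights. Up to small relative errors in every
coordinate and a negligible additive term, $\nabla\beta$ takes only about
$\exp(r^2\,\mathrm{polylog}\,N)$ values on the ball of radius $r$. Hence I
can impose one linear constraint for each value, at a level proportional to
$r\,\mathrm{polylog}\,N$, and the noise will satisfy all of them.

Second, I choose these constraints, one radius at a time, so that each
local approximation to $\beta$ at radius $r$ is maximized over the
resulting polytope at a point of norm at most $r/2$. From any point of the
polytope one can then move toward the origin without losing power, apart
from the approximation error. The factor $1+\gamma$ in (\ref{eq:inflate})
pays for that error. Since $\beta$ is close to $\beta(0)$ near the origin,
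the monotone test has little power anywhere in the polytope once the
violation is discounted by this factor. The weights $w_s$ are the normals
to the set of points lying below the polytope.

\section{The Main Results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}\label{ass:sigma}
$\Sigma$ is a known positive definite $N\times N$ matrix. The ratio of the
largest to the smallest eigenvalue of its correlation matrix is at most
$\kappa^2$, where $\kappa\ge1$.
\end{assumption}

If $\Sigma$ is diagonal, then $\kappa=1$ whatever the heteroskedasticity.
If $\Sigma$ is block diagonal with $p\times p$ blocks, then $\kappa$ is
bounded when $p$ is fixed and the moments are not close to collinear.
Equalities written as pairs of inequalities are excluded.

\begin{assumption}\label{ass:noise}
$E[\exp(u^T\varepsilon)]\le\exp(u^T\Sigma u/2)$ for all $u\in\R^N$.
\end{assumption}

This assumption does not require independence, and $\Sigma$ need only be
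an upper bound on the variance proxy.

The competing test is evaluated under Gaussian noise $\xi\sim N(0,\Sigma)$,
which it is allowed to know. For a test $\phi$, denote
\[
\beta(f)=E[\phi(f+\xi)],\qquad
\D(\phi,\delta)=\{f\in\R^N:\beta(f)\ge\beta(0)+\delta\}.
\]
If $\phi$ is monotone, its size is $\beta(0)$, and $\D(\phi,\delta)$ is the
set of all alternatives at which power exceeds size by at least $\delta$.
Finally, denote $\ell=\log(8N)$ and $f^\gamma=(1+\gamma)f_+-f_-$.

\subsection{Size and Power of the Test}

\begin{thm}\label{thm:main}
Let assumptions \ref{ass:sigma} and \ref{ass:noise} hold. Let $\phi$ be a
monotone test, $\alpha,\delta\in(0,1)$ and $\gamma\in(0,1]$. Set
\begin{equation}\label{eq:lambda}
\lambda=C\kappa\left\{\frac{\ell^2}{\gamma}
+\frac{\sqrt{\ell+\log(1/\alpha)}}{\delta}\right\},
\end{equation}
where $C\ge2$ is a universal constant. There is a maximum statistic $T$,
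depending only on $(\phi,\Sigma,\kappa,\alpha,\delta,\gamma)$, such that
\begin{enumerate}
\item[(i)] the event (\ref{eq:event}) has probability at least $1-\alpha$;
\item[(ii)] $T(\lambda f^\gamma)>2$ for every $f\in\D(\phi,\delta)$.
\end{enumerate}
Consequently, $P\{T(Y)>1\}\le\alpha$ if $E[Y]\le0$, and
$P\{T(Y)>1\}\ge1-\alpha$ if $E[Y]\ge\lambda f^\gamma$ for some
$f\in\D(\phi,\delta)$.
\end{thm}

Multiplying the mean by $\lambda$ has the same effect as replicating the
sample $\lambda^2$ times. So, for fixed $\kappa$, $\alpha$, $\delta$ and
$\gamma$, the cost in sample size is of order $(\log N)^4$.

\begin{rem}
The dependence on $\alpha$ is weak, so one test can match many competitors.
Given $M$ monotone tests, apply the theorem to each with $\alpha/M$ in
place of $\alpha$ and take the largest of the resulting statistics. The
order of $\lambda$ is unchanged as long as $\log M\le\ell^4$. This covers,
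for example, any polynomial-size grid of bandwidths and exponents in the
first example of section \ref{sec:examples}.
\end{rem}

\subsection{Local Alternatives and Confidence Bounds}

In this subsection and the next, $\lambda$ is given by (\ref{eq:lambda})
with $\gamma=1$. The first corollary compares the two tests at the same
sample size.

\begin{cor}\label{cor:local}
In the setting of theorem \ref{thm:main} with $\gamma=1$, let $f_0\le0$
and $g\ge f_0/2$. If $f_0+g\in\D(\phi,\delta)$, then
$T(f_0+2\lambda g)>2$. Hence the maximum test has power at least
$1-\alpha$ at $f_0+2\lambda g$.
\end{cor}

Here $f_0$ is the moment function at a point of the identified set, and
$g$ is the change caused by moving the parameter. The condition on $g$
holds whenever $g\ge0$, as in the additive model. It also lets $g$ be
negative where the inequalities are slack. The statistic $T$ depends on
neither $f_0$ nor $g$.

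Next, return to intersection bounds. Let $\hat\theta:\R^N\to\R$ be a
measurable nondecreasing function with
$\hat\theta(y+t\mathbf1)=\hat\theta(y)+t$ for all $t\in\R$. Suppose that it
is a valid lower confidence bound under Gaussian noise, which amounts to
$P\{\hat\theta(\xi)>0\}\le\alpha$. Its median shortfall at $\mu$ is
\[
q(\mu)=\inf\left\{t\ge0:
P\{\hat\theta(\mu+\xi)>\bar\theta(\mu)-t\}\ge1/2\right\}.
\]

\begin{cor}\label{cor:ci}
Let assumptions \ref{ass:sigma} and \ref{ass:noise} hold, with
$\alpha\le1/4$ and $\delta=1/4$. For each such $\hat\theta$, there is a
bound $\tilde\theta(y)=\max_{s\in S}(w_s^Ty-t_s)$, with $w_s$ and $t_s$ as
in (\ref{eq:T}), such that for every $\mu\in\R^N$,
\[
P\left\{\bar\theta(\mu)-2\lambda q(\mu)\le
\tilde\theta(\mu+\varepsilon)\le\bar\theta(\mu)\right\}\ge1-\alpha .
\]
\end{cor}

\subsection{Lower Bound on the Rate of Monotone Testing}

Let $\F\subset\R^N$ be closed, convex and symmetric, and suppose that
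$|f|\in\F$ whenever $f\in\F$. One example is the ball of functions that
are H\"older of order at most one for an arbitrary metric on the design
points. Another is the total variation ball of an arbitrary graph. Let
$\|\cdot\|_*$ be any norm on $\R^N$.

\begin{cor}\label{cor:est}
Let assumptions \ref{ass:sigma} and \ref{ass:noise} hold. Suppose that for
some monotone test $\phi$ and some $\varrho>0$, the set $\D(\phi,\delta)$
contains every $f\in\F$ with $\|f_+\|_*\ge\varrho$. Then there is an
estimator $\hat f$ in model (\ref{eq:model}) such that
\[
P\{\|\hat f-f\|_*\le4\lambda\varrho\}\ge1-\alpha\quad\text{for all }f\in\F .
\]
\end{cor}

Thus every minimax lower bound for estimation over $\F$ at confidence
level $1-\alpha$, divided by $4\lambda$, is a lower bound on the
separation needed by monotone tests.

\subsection{Lower Bounds on the Factor $\lambda$}

\begin{thm}\label{thm:lower}
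Let $\Sigma=I_N$, and let $N$ exceed a universal constant.
\begin{enumerate}
\item[(a)] For each $\gamma\in[0,1]$, there is a monotone test $\phi$ with
the following property. If
\[
0<\lambda\le\frac{\log N}{100\max(\gamma,N^{-1/8})},
\]
then no test of any form has both size at most $1/4$ under all
disturbances satisfying assumption \ref{ass:noise} and power at least
$3/4$ at $\lambda f^\gamma$, for all $f\in\D(\phi,1/2)$, under
$N(0,I_N/2)$ disturbances.
\item[(b)] There is a nonmonotone test $\phi$, with
$\sup_{f\le0}\beta(f)\le3N^{-1/2}$, for which no maximum statistic
satisfies both (i), for all disturbances satisfying assumption
\ref{ass:noise}, and (ii) of theorem \ref{thm:main} when $\gamma=1$,
$\delta=1/2$, $\alpha=1/4$ and $0<\lambda\le\frac18(N/\log N)^{1/2}$.
\end{enumerate}
\end{thm}

The alternatives in part (a) have a violation and a slack that nearly
cancel in every large average. By theorem \ref{thm:main}, any polynomial
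advantage of a monotone test is fragile in this way: it disappears when the
violation is enlarged by a factor $1+1/\log N$.

The test in part (b) discards moments that look slack, in the spirit of
Andrews and Soares (2010) and Chetverikov (2012). So moment selection can
improve power by a polynomial factor, while a change of monotone statistic
cannot, in the sense of (\ref{eq:inflate}). If the selection uses an
independent pilot sample and the second-stage test is monotone, theorem
\ref{thm:main} applies conditionally on the pilot.

\section{Models with Two Finite Moments}\label{sec:two}

With independent observations, the sub-Gaussian condition can be removed
by replacing averages with the robust averages of Catoni (2012).

\begin{thm}\label{thm:two}
Let assumption \ref{ass:sigma} hold with
$\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_n)$, and let
$\phi,\alpha,\delta,\gamma,\lambda$ be as in theorem \ref{thm:main}. There
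is a test with the following properties whenever $Y$ consists of
independent vectors $Y_1,\dots,Y_n\in\R^p$ such that each
$\Sigma_i-E[Y_iY_i^T]$ is positive semidefinite. It rejects with
probability at most $\alpha$ if $E[Y]\le0$. It rejects with probability at
least $1-\alpha$ if $E[Y]\ge\lambda f^\gamma$ for some
$f\in\D(\phi,\delta)$.
\end{thm}

The second moments here are uncentered, so this condition also bounds the
moment function.

\section{Conclusions}\label{sec:concl}

With a known and well-conditioned covariance matrix, the Gaussian power of
any monotone test of CMI can be reproduced by a maximum of nonnegative
weighted averages. The cost is a factor of order $(\log N)^2$ in the
signal and a constant enlargement of the violation. Up to this cost, the
choice of a monotone test reduces to a choice of instruments and
thresholds. The theorem is an existence result: its constant is large, and
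the number of weights may be far too large for computation. Two questions
remain open. One is whether $(\log N)^2$ can be replaced by $\log N$. The
other is whether the dependence on $\kappa$ can be removed.

\appendix
\section{Appendix}

Section \ref{app:grad} bounds the gradient of a Gaussian smoothing. Section
\ref{app:count} counts the gradients of a monotone power function. Section
\ref{app:poly} constructs the polytope, and section \ref{app:proofs} proves
the results stated in the text. Throughout, $\|\cdot\|$ is the Euclidean
norm, $\zeta\sim N(0,I_N)$, and $P_tg(x)=E[g(x+\sqrt t\,\zeta)]$.

I use the Gaussian concentration inequality (Boucheron, Lugosi and Massart,
2013, theorem 5.5): if $F:\R^N\to\R$ is $B$-Lipschitz, then
\begin{equation}\label{eq:conc}
E[\exp\{s(F(\zeta)-E[F(\zeta)])\}]\le\exp(s^2B^2/2)
\quad\text{for all }s\in\R .
\end{equation}

\subsection{A Gradient Estimate}\label{app:grad}

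The first lemma is the Euclidean case of an estimate of Hamilton (1993).

\begin{lem}\label{lem:grad}
Let $g:\R^N\to[0,1]$ be measurable, $t>0$ and $M=P_tg(x)$. Then
$\|\nabla P_tg(x)\|\le M\sqrt{2\log(1/M)/t}$, where the right side is zero
if $M=0$.
\end{lem}

\begin{proof}
For a unit vector $z$, differentiating the Gaussian density gives
$z^T\nabla P_tg(x)=A/\sqrt t$, where $A=E[g(x+\sqrt t\zeta)z^T\zeta]$. If
$M=0$, then $A=0$. Otherwise, apply Jensen's inequality under the
probability measure with density $g(x+\sqrt t\zeta)/M$. For $s>0$,
\[
e^{sA/M}\le E[g(x+\sqrt t\zeta)e^{sz^T\zeta}]/M\le e^{s^2/2}/M .
\]
So $A/M\le s/2+\log(1/M)/s$. Now take the infimum over $s$.
\end{proof}

\subsection{Counting the Gradients of a Power Function}\label{app:count}

Let $\phi$ be a monotone test and $\beta=P_1\phi$. Denote
\[
\rho=e^{-\ell}=\frac1{8N},\qquad
\tilde\beta(x)=\beta(x)+\rho\sum_{i=1}^Nx_i,\qquad
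G=\nabla\tilde\beta .
\]
The function $\tilde\beta$ is smooth, and every coordinate of $G$ is at
least $\rho$.

\begin{lem}\label{lem:net}
For $r>0$ and $\epsilon\in(0,1]$, there is a set $\V\subset(0,\infty)^N$
with at most $4\exp(100r^2\ell^2/\epsilon^2)$ elements such that, whenever
$\|x\|\le r$, some $v\in\V$ satisfies
$\max_i|\log G_i(x)-\log v_i|\le\epsilon$.
\end{lem}

\begin{proof}
I first show that $G(x)$ can be estimated from $x+\tau\zeta$, where
$\tau=\epsilon/(10\ell)$. Let $h_i=\partial P_{1/2}\phi/\partial x_i$. Then
$h_i\ge0$ because $\phi$ is monotone, and $h_i\le\sqrt{2/e}<1$ by lemma
\ref{lem:grad}. Define
\[
\hat G_i=P_{1/2-\tau^2}h_i+\rho .
\]
Since $\partial\beta/\partial x_i=P_{1/2}h_i$, we have
$E[\hat G_i(x+\tau\zeta)]=G_i(x)$. Apply lemma \ref{lem:grad} to $h_i$ with
$t=1/2-\tau^2\ge1/4$. This gives
\[
\|\nabla\log\hat G_i\|\le
\sup_{0<M\le1}\frac{M\sqrt{8\log(1/M)}}{M+\rho}\le\sqrt{8\ell}.
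\]
The last inequality is clear for $M\ge\rho$. For $M<\rho$, it holds because
$M\sqrt{\log(1/M)}$ is increasing on $(0,\rho]$.

Let $U_i=\log\hat G_i(x+\tau\zeta)$. Jensen's inequality and
(\ref{eq:conc}) with $s=1$ give
\[
0\le\log G_i(x)-E[U_i]\le4\ell\tau^2\le\epsilon/10 .
\]
By (\ref{eq:conc}), Markov's inequality and the union bound,
\[
P\{\max_i|U_i-E[U_i]|>4\ell\tau\}\le2Ne^{-\ell}\le1/2 .
\]
Since $4\ell\tau=2\epsilon/5$, the set
\[
A_x=\{z\in\R^N:\max_i|\log\hat G_i(z)-\log G_i(x)|\le\epsilon/2\}
\]
satisfies $P\{x+\tau\zeta\in A_x\}\ge1/2$.

The rest is the change of measure used to prove the dual Sudakov
inequality (Ledoux and Talagrand, 1991, section 3.3). By the
Cauchy--Schwarz inequality,
\[
1/4\le P\{x+\tau\zeta\in A_x\}^2\le
P\{\tau\zeta\in A_x\}\exp(\|x\|^2/\tau^2).
\]
If $\max_i|\log G_i(x)-\log G_i(x')|>\epsilon$, then $A_x$ and $A_{x'}$ are
disjoint. So a family of points in the ball of radius $r$ that are pairwise
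separated in this sense has at most $4\exp(r^2/\tau^2)$ members. Let $\V$
be the image under $G$ of a maximal such family.
\end{proof}

\subsection{Construction of the Polytope}\label{app:poly}

Denote $\psi_c(x)=x-c|x|$, applied coordinatewise. This is nonincreasing in
$c$. For $c\in[0,1]$, it is nondecreasing, concave and positively
homogeneous in $x$, and $|\psi_c(x)|\le2|x|$. Set
\[
a=\frac{\gamma}{3\ell},\qquad \epsilon=\frac a{64},\qquad
J=\lceil4\log N\rceil,\qquad r_j=\delta e^{j/8},\qquad c_j=\frac{aj}8 ,
\]
for $j=0,\dots,J$. Then $r_J\ge\delta\sqrt N$ and $c_J\le\gamma/6$. Let
$\V_j$ be the set given by lemma \ref{lem:net} for radius $2r_j$ and
accuracy $\epsilon$. For $v\in\V_j$, define the concave function
\[
H_{j,v}(x)=v^T\psi_{c_j+4\epsilon}(x).
\]

\begin{lem}\label{lem:poly}
There are unit vectors $u_{j,v}$, for $1\le j\le J$ and $v\in\V_j$, such
that the polytope
\[
Q=\{x\in[-\delta,\delta]^N:|u_{j,v}^Tx|\le r_j/4
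\text{ for all }j\text{ and }v\in\V_j\}
\]
has the following property. Each $H_{j,v}$ attains its maximum over $Q$ at
a point of norm at most $r_j/4$.
\end{lem}

\begin{proof}
Start with $Q_0=[-\delta,\delta]^N$. Suppose that a symmetric polytope
$Q_{j-1}$ has been constructed, and let $B_j$ be the closed ball of radius
$r_j/4$ about the origin. For $v\in\V_j$, let $x_{j,v}$ maximize $H_{j,v}$
over $Q_{j-1}\cap B_j$, and denote
\[
D_{j,v}=\{x\in Q_{j-1}:H_{j,v}(x)>H_{j,v}(x_{j,v})\}.
\]
This set is convex and disjoint from $B_j$. By the separation theorem,
there is a unit vector $u_{j,v}$ with $u_{j,v}^Tx\ge r_j/4$ on $D_{j,v}$.
(Take any unit vector if $D_{j,v}$ is empty.) The inequality is in fact
strict, because $x\in D_{j,v}$ implies $sx\in D_{j,v}$ for $s<1$ close to
one. Define
\[
Q_j=\{x\in Q_{j-1}:|u_{j,v}^Tx|\le r_j/4\text{ for all }v\in\V_j\},
\]
and let $Q=Q_J$.

Since $Q\subset Q_{j-1}$ and $Q\cap D_{j,v}$ is empty,
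$H_{j,v}\le H_{j,v}(x_{j,v})$ on $Q$. It remains to check that
$x_{j,v}\in Q$. This point lies in $Q_{j-1}$. It also satisfies every
constraint added at a stage $k\ge j$, because its norm is at most
$r_j/4\le r_k/4$.
\end{proof}

\begin{lem}\label{lem:max}
$\beta(\psi_{\gamma/3}(x))<\beta(0)+\delta$ for every $x\in Q$.
\end{lem}

\begin{proof}
Let $c(r)=a\log\max(r/\delta,1)$, so that $c(r_j)=c_j$. Let $\eta$ maximize
the continuous function
\[
F(x)=\tilde\beta\big(\psi_{c(\|x\|)}(x)\big)
\]
over $Q$. I claim that $\|\eta\|\le\delta$.

Suppose instead that $r=\|\eta\|>\delta$. Since $r\le\delta\sqrt N$, there
is $j\in\{1,\dots,J\}$ with $r_{j-1}<r\le r_j$. Write $c=c(r)$, so that
$c_j-a/8<c\le c_j$, and let $w=G(\psi_c(\eta))$. As
$\|\psi_c(\eta)\|\le2r_j$, some $v\in\V_j$ satisfies
$\max_i|\log w_i-\log v_i|\le\epsilon$, and hence $|v-w|\le2\epsilon w$.
For every $x$, it follows that
$|(v-w)^T\psi_{c_j+4\epsilon}(x)|\le4\epsilon w^T|x|$, that is,
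\begin{equation}\label{eq:sandwich}
w^T\psi_{c_j+8\epsilon}(x)\le H_{j,v}(x)\le w^T\psi_{c_j}(x).
\end{equation}
By lemma \ref{lem:poly}, there is $\eta'\in Q$ with
$\|\eta'\|\le r_j/4\le r/2$ and $H_{j,v}(\eta')\ge H_{j,v}(\eta)$. Using
(\ref{eq:sandwich}), $c\le c_j$ and $c_j+8\epsilon\le c+a/4$,
\begin{equation}\label{eq:loss}
w^T\psi_c(\eta')\ge H_{j,v}(\eta')\ge H_{j,v}(\eta)
\ge w^T\psi_c(\eta)-\frac a4w^T|\eta| .
\end{equation}

Consider $\eta_t=(1-t)\eta+t\eta'\in Q$, with $t\in(0,1)$ so small that
$r(1-t/2)\ge\delta$. Since $\|\eta_t\|\le r(1-t/2)$,
\[
0\le c(\|\eta_t\|)\le c+a\log(1-t/2)\le c-at/2 .
\]
By concavity,
\[
\psi_{c(\|\eta_t\|)}(\eta_t)\ge\psi_{c-at/2}(\eta_t)\ge
z_t:=(1-t)\psi_{c-at/2}(\eta)+t\psi_{c-at/2}(\eta').
\]
Because $\tilde\beta$ is nondecreasing, $F(\eta_t)\ge\tilde\beta(z_t)$.
Also, $F(\eta)=\tilde\beta(z_0)$. The path $z_t$ is polynomial in $t$, and
(\ref{eq:loss}) gives
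\[
\frac{d}{dt}\tilde\beta(z_t)\Big|_{t=0}
=w^T\Big\{\psi_c(\eta')-\psi_c(\eta)+\frac a2|\eta|\Big\}
\ge\frac a4w^T|\eta|>0 .
\]
So $F(\eta_t)>F(\eta)$ for small $t>0$. This contradiction proves the claim.

By the claim, $F(\eta)=\tilde\beta(\eta)$. Pinsker's inequality gives
$\beta(\eta)\le\beta(0)+\|\eta\|/2$, and so
$F(\eta)\le\beta(0)+\delta/2+\rho N\delta$. For any $x\in Q$, we have
$c(\|x\|)\le\gamma/3$, and therefore
\[
\beta(\psi_{\gamma/3}(x))\le\tilde\beta(\psi_{\gamma/3}(x))+2\rho N\delta
\le F(x)+2\rho N\delta\le\beta(0)+\frac78\delta .\qedhere
\]
\end{proof}

The next lemma returns to a general matrix $\Sigma$.

\begin{lem}\label{lem:K}
Let assumption \ref{ass:sigma} hold, and let
$\phi,\alpha,\delta,\gamma,\lambda$ be as in theorem \ref{thm:main}, with
$C=10^5$. There is a bounded polytope
$K=\{y:|u_k^Ty|\le b_k\text{ for all }k\}$, defined by finitely many pairs
$(u_k,b_k)$ with $b_k>0$, such that
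\begin{enumerate}
\item[(a)] $u_k^T\Sigma u_k\le1$ for all $k$, and
$\sum_k2\exp(-b_k^2/2)\le\alpha$;
\item[(b)] if $f\in\D(\phi,\delta)$, then no $y\in2K$ satisfies
$y\ge\lambda f^\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
The statement is invariant under multiplying the coordinates by positive
constants. So I may assume that the eigenvalues of $\Sigma$ lie in
$[1,\kappa^2]$. Let $\xi'\sim N(0,\Sigma-I_N)$. The test
$\phi'(y)=E[\phi(y+\xi')]$ is monotone, and $\beta=P_1\phi'$. Construct $Q$
from $\phi'$, and set $\Lambda=\lambda/(2\kappa)$ and $K=\kappa\Lambda Q$.

For (a), take as $u_k$ the coordinate vectors and the vectors $u_{j,v}$,
all divided by $\kappa$. Then $u_k^T\Sigma u_k\le1$, and the corresponding
$b_k$ are $\Lambda\delta$ and $\Lambda r_j/4$. The choice of $C$ ensures
that
\[
\Lambda\ge160\ell/\epsilon\qquad\text{and}\qquad
\Lambda\delta\ge8\sqrt{\log(34N/\alpha)} .
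\]
By lemma \ref{lem:net} and the first inequality,
\[
|\V_j|\le4\exp(400r_j^2\ell^2/\epsilon^2)\le4\exp(\Lambda^2r_j^2/64).
\]
Since $r_j\ge\delta$ and $J\le4N$,
\[
\sum_k2e^{-b_k^2/2}\le2Ne^{-\Lambda^2\delta^2/2}
+\sum_{j=1}^J8e^{\Lambda^2r_j^2/64-\Lambda^2r_j^2/32}
\le34Ne^{-\Lambda^2\delta^2/64}\le\alpha .
\]

For (b), suppose that $y\in2K=\lambda Q$ and $y\ge\lambda f^\gamma$. Then
$x=y/\{\lambda(1+\gamma/3)\}$ belongs to $Q$, and
\[
\psi_{\gamma/3}(x)\ge\frac{\psi_{\gamma/3}(f^\gamma)}{1+\gamma/3}
=\frac{(1-\gamma/3)(1+\gamma)}{1+\gamma/3}f_+-f_-\ge f,
\]
where the last step uses $\gamma\le1$. Since $\beta$ is nondecreasing,
lemma \ref{lem:max} gives $\beta(f)<\beta(0)+\delta$. So
$f\notin\D(\phi,\delta)$.
\end{proof}

\subsection{Proofs of Theorems}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $K$ from lemma \ref{lem:K}. The set $K-\R^N_+$ is the sum of a bounded
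polytope and a finitely generated cone. It is therefore a polyhedron, and
it is not all of $\R^N$. Write it as
$\{y:w_s^Ty\le t_s\text{ for all }s\in S\}$ with $S$ finite and $w_s\ne0$.
We have $w_s\ge0$ because the set contains $-\R^N_+$, and $t_s>0$ because
the origin is an interior point. Rescale each inequality so that the
entries of $w_s$ sum to one, and define $T$ by (\ref{eq:T}). For $t>0$,
\begin{equation}\label{eq:gauge}
T(z)\le t\quad\text{if and only if}\quad z\le y\text{ for some }y\in tK .
\end{equation}

By assumption \ref{ass:noise},
$P\{|u_k^T\varepsilon|>b_k\}\le2\exp(-b_k^2/2)$. So $\varepsilon\in K$ with
probability at least $1-\alpha$, by lemma \ref{lem:K}(a). As $K$ is
symmetric, (\ref{eq:gauge}) gives (i). Part (ii) follows from lemma
\ref{lem:K}(b) and (\ref{eq:gauge}) with $t=2$. The statements on size and
power follow from (\ref{eq:triangle}) and the monotonicity of $T$.
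\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:local}]
Let $f=f_0+g$. It suffices to show that
$f_0+2\lambda g\ge\lambda(2f_+-f_-)$. Fix a coordinate and recall that
$\lambda\ge2$. If $f_i>0$, then $2\lambda f_i\le f_{0,i}+2\lambda g_i$
because $f_{0,i}\le0$. If $f_i\le0$, the required inequality is
$\lambda g_i\ge(\lambda-1)f_{0,i}$. It holds because
$\lambda g_i\ge\lambda f_{0,i}/2\ge(\lambda-1)f_{0,i}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
Apply theorem \ref{thm:main} to the monotone test
$\phi(y)=1\{\hat\theta(y)>0\}$, for which $\beta(0)\le1/4$. Work on the
event (\ref{eq:event}), where $|w_s^T\varepsilon|\le t_s$ for all $s$. Then
$w_s^T(\mu+\varepsilon)-t_s\le w_s^T\mu\le\bar\theta(\mu)$, which is the
upper bound.

Let $f_0=\mu-\bar\theta(\mu)\mathbf1$ and $t>q(\mu)$. By equivariance,
$\beta(f_0+t\mathbf1)\ge1/2$. Corollary \ref{cor:local} gives an $s$ with
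$w_s^T\mu-\bar\theta(\mu)+2\lambda t>2t_s$. Hence
$\tilde\theta(\mu+\varepsilon)\ge w_s^T\mu-2t_s>\bar\theta(\mu)-2\lambda t$.
Let $t$ decrease to $q(\mu)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:est}]
Let $\hat f$ be the point of smallest Euclidean norm in the closed convex
set $\{g\in\F:T(Y-g)\le1,\ T(g-Y)\le1\}$, and let $\hat f=0$ if this set is
empty. On the event (\ref{eq:event}), the set contains $f$. By
subadditivity, $h=\hat f-f$ then satisfies $T(h)\le2$ and $T(-h)\le2$.

Both $h/2$ and $-|h|/2$ belong to $\F$. Since $\lambda\ge2$, so does
\[
g=\frac{3h-|h|}{4\lambda}=\frac{h_+}{2\lambda}-\frac{h_-}{\lambda}.
\]
Now $\lambda(2g_+-g_-)=h$ and $T(h)\le2$, so theorem \ref{thm:main}(ii)
gives $g\notin\D(\phi,\delta)$. Hence $\|g_+\|_*<\varrho$, that is,
$\|h_+\|_*<2\lambda\varrho$. The same argument applied to $-h$ bounds
$\|h_-\|_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
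(a) Denote $\bar\gamma=\max(\gamma,N^{-1/8})$, $t=\{(\log N)/8\}^{1/2}$,
$\pi=e^{-t^2}=N^{-1/8}$ and $\nu=2\bar\gamma/t$. Consider the monotone test
\[
\phi(y)=1\{Z(y)>N+\bar\gamma^2N^{7/8}\},\qquad
Z(y)=\sum_{i=1}^N\exp(ty_i-t^2/2).
\]
Let $f$ be random and independent of $\xi$, with independent coordinates
equal to $\nu$, $-(1+\gamma)\nu$ and $0$ with probabilities $\pi$, $\pi$
and $1-2\pi$. For $x=t\nu=2\bar\gamma$,
\[
e^x+e^{-(1+\gamma)x}-2\ge e^x+e^{-x}-2-\gamma x\ge x^2-\gamma x
\ge2\bar\gamma^2 .
\]
So $E[Z(f+\xi)]\ge N+2\bar\gamma^2N^{7/8}$, while $E[Z(\xi)]=N$. Both
variances are at most $e^4Ne^{t^2}=e^4N^{9/8}$. Since
$\bar\gamma^2N^{7/8}\ge N^{5/8}$, Chebyshev's inequality shows that
$\beta(0)$ and $1-E[\beta(f)]$ are at most $e^4N^{-1/8}$. Thus
$P\{f\in\D(\phi,1/2)\}\ge1/2$ for large $N$.

The coordinates of $h=\lambda f^\gamma$ equal $A$ and $-A$ with probability
$\pi$ each and vanish otherwise, where $A=\lambda(1+\gamma)\nu\le0.32\,t$.
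For all real $x$,
\[
\log\{1+2\pi(\cosh x-1)\}\le2x^2/t^2 .
\]
Indeed, the left side is at most $|x|$, which suffices if $|x|\ge t^2/2$.
It is also at most $\pi x^2e^{|x|}$, which is at most
$x^2e^{-t^2/2}\le2x^2/t^2$ if $|x|\le t^2/2$. It follows that
$\log E[e^{sh_i}]\le2s^2A^2/t^2\le s^2/4$. Hence $h+\xi/\sqrt2$ satisfies
assumption \ref{ass:noise}.

Apply a test with the two stated properties to $Y=h+\xi/\sqrt2$. Regarding
$Y$ as pure noise, the rejection probability is at most $1/4$.
Conditioning on $f$, it is at least $(1/2)(3/4)=3/8$. This is a
contradiction.

(b) Let $M=8\sqrt{\log N}$ and $\nu=4\sqrt{(\log N)/N}$, and define
\[
\phi(y)=1\{Z(y)>\sqrt{N\log N}\},\qquad
Z(y)=\sum_{i=1}^Ny_i1\{y_i>-M/2\}.
\]
The event $\max_i|\xi_i|\le M/4$ has probability at least $1-2/N$. Let
$f\le0$ and $I=\{i:f_i>-M/4\}$. On this event, every $i\in I$ is retained
in $Z(f+\xi)$, and $f_i+\xi_i\le0$ for $i\notin I$. So
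$Z(f+\xi)\le\sum_{i\in I}\xi_i$, and
$\beta(f)\le N^{-1/2}+2/N\le3N^{-1/2}$.

Now let $\sigma$ be a vector of independent random signs, independent of
$\xi$. Set $f_i=\nu$ if $\sigma_i=1$ and $f_i=-M$ otherwise. On the same
event, exactly the coordinates with $\sigma_i=1$ are retained. Thus
$Z(f+\xi)=2\sqrt{N\log N}+O_p(\sqrt N)$, and
$P\{f\in\D(\phi,1/2)\}\ge1/2$ for large $N$. If $T$ satisfies (ii), then
$T(\lambda(2f_+-f_-))>2$ with probability at least $1/2$. On the other
hand, $\lambda(2f_+-f_-)\le2\lambda\nu\sigma$ with $2\lambda\nu\le1$, and
$\sigma$ satisfies assumption \ref{ass:noise}. If $T$ satisfies (i), then
$T(\lambda(2f_+-f_-))\le1$ with probability at least $3/4$. These two
statements are incompatible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\chi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2)$. Since
$(1+x+x^2/2)(1-x+x^2/2)\ge1$, we have $e^{\pm\chi(x)}\le1\pm x+x^2/2$.
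Take $(u_k,b_k)$ from lemma \ref{lem:K}, split $u_k$ into blocks
$u_{k,i}\in\R^p$, and define
\[
\hat m_k=b_k^{-1}\sum_{i=1}^n\chi(b_ku_{k,i}^TY_i).
\]
The test accepts if and only if some $g\le0$ satisfies
$|\hat m_k-u_k^Tg|\le b_k$ for all $k$.

Let $h=E[Y]$. By independence and $u_k^T\Sigma u_k\le1$,
\[
E[\exp(\pm b_k\hat m_k)]\le\exp(\pm b_ku_k^Th+b_k^2/2).
\]
Markov's inequality and lemma \ref{lem:K}(a) show that, with probability at
least $1-\alpha$, $|\hat m_k-u_k^Th|\le b_k$ for all $k$. Work on this
event. If $h\le0$, the test accepts with $g=h$. If the test accepts with
some $g\le0$, then $h-g\in2K$ and $h-g\ge h$. By lemma \ref{lem:K}(b), this
is impossible when $h\ge\lambda f^\gamma$ for some $f\in\D(\phi,\delta)$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Addario-Berry, L., Broutin, N., Devroye, L., Lugosi, G., 2010. On
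combinatorial testing problems. Annals of Statistics 38, 3063--3092.

Andrews, D. W. K., Shi, X., 2013. Inference based on conditional moment
inequalities. Econometrica 81, 609--666.

Andrews, D. W. K., Soares, G., 2010. Inference for parameters defined by
moment inequalities using generalized moment selection. Econometrica 78,
119--157.

Armstrong, T. B., 2014. A note on minimax testing and confidence intervals
in moment inequality models. arXiv:1412.5656.

Armstrong, T. B., 2018. On the choice of test statistic for conditional
moment inequalities. Journal of Econometrics 203, 241--255.

Armstrong, T. B., Chan, H. P., 2016. Multiscale adaptive inference on
conditional moment inequalities. Journal of Econometrics 194, 24--43.

Birnbaum, A., 1955. Characterizations of complete classes of tests of some
multiparametric hypotheses, with applications to likelihood ratio tests.
Annals of Mathematical Statistics 26, 21--36.

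Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities.
Oxford University Press.

Catoni, O., 2012. Challenging the empirical mean and empirical variance: a
deviation study. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et
Statistiques 48, 1148--1185.

Chatterjee, S., Dembo, A., 2016. Nonlinear large deviations. Advances in
Mathematics 299, 396--450.

Chernozhukov, V., Lee, S., Rosen, A. M., 2013. Intersection bounds:
estimation and inference. Econometrica 81, 667--737.

Chetverikov, D., 2012. Adaptive test of conditional moment inequalities.
arXiv:1201.0167.

Donoho, D., Jin, J., 2004. Higher criticism for detecting sparse
heterogeneous mixtures. Annals of Statistics 32, 962--994.

D\"umbgen, L., Spokoiny, V. G., 2001. Multiscale testing of qualitative
hypotheses. Annals of Statistics 29, 124--152.

Eaton, M. L., 1970. A complete class theorem for multidimensional one-sided
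alternatives. Annals of Mathematical Statistics 41, 1884--1888.

Eldan, R., 2018. Gaussian-width gradient complexity, reverse log-Sobolev
inequalities and nonlinear large deviations. Geometric and Functional
Analysis 28, 1548--1596.

Goldenshluger, A., Juditsky, A., Nemirovski, A., 2015. Hypothesis testing
by convex optimization. Electronic Journal of Statistics 9, 1645--1712.

Hamilton, R. S., 1993. A matrix Harnack estimate for the heat equation.
Communications in Analysis and Geometry 1, 113--126.

Hua, D. M., Song, A., Tudose, S., 2026. On Talagrand's convexity
conjecture. arXiv:2605.10908.

Ingster, Y. I., Suslina, I. A., 2003. Nonparametric Goodness-of-Fit Testing
Under Gaussian Models. Springer.

Juditsky, A., Nemirovski, A., 2002. On nonparametric tests of
positivity/monotonicity/convexity. Annals of Statistics 30, 498--527.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

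Lee, S., Song, K., Whang, Y.-J., 2013. Testing functional inequalities.
Journal of Econometrics 172, 14--32.
\endgroup

\end{document}
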